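# Closed-Form Synthesis under Mixed Gain and Phase Bounds: The One-Block Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of a multiple-input multiple-output closed loop whose phases are confined to a sector on some frequency bands and whose gain is bounded on the others. The problem is assumed to be of one-block type, with no interpolation point on the imaginary axis or at infinity. Each sector has opening less than $\pi$ and contains the positive real axis in its interior. We first prove a conservation law, which yields an extremal closed loop that is all-pass on the gain bands and has every phase at a limit on the phase bands. Suppose next that the phase bounds are rational multiples of $\pi$, constant on each band, and that the gain bound is the modulus of one rational weight. Then this closed loop is given by a matrix root and is algebraic, with degree bounded in advance. Consequently, for algebraic data, solvability by a controller of unrestricted order is decidable and the optimal gain level is an algebraic number. An example shows that the last conclusion can fail for irrational angles. Finally, we obtain a Riccati equation for the half-disk specification with constant bounds, and a Pick test for low-frequency passivity combined with high-frequency small gain.

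## I. Introduction

For single-input single-output systems, design problems with gain or phase limits can often be solved by formulas. Bode's ideal cut-off characteristic has constant gain on one band and constant phase on the other [11]. Conformal mapping reduces many other specifications to Pick interpolation [12]. For multiple-input multiple-output (MIMO) systems, the gain side has a comparable theory: the square one-block $\mathcal H_\infty$ problem has a rational all-pass solution of bounded degree, whose level comes from an eigenvalue problem [22], [23]. The matrix phases of [2], [3] do not yield to conformal mapping. For instance, if $1<a<\sqrt2$, the matrix $\left[\begin{smallmatrix}1&a\\0&1\end{smallmatrix}\right]$ has phases in $(-\pi/4,\pi/4)$, but its square is not accretive.

Zhao, Chen and Qiu [1] proved stability theorems for systems with small phase at low frequency and small gain at high frequency. The basic property, in strict form, is
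$$\alpha<\underline\phi(T(j\omega))\le\bar\phi(T(j\omega))<\beta\ \text{ on }[0,\omega_c],\qquad \bar\sigma(T(j\omega))<\gamma\ \text{ on }[\omega_c,\infty].\tag{1}$$
They expressed such bounds by three linear matrix inequalities (LMIs), with controller synthesis as a stated aim. These LMIs test a given system. They do not tell which plants can be given property (1) by feedback, how small $\gamma$ can be, or what the best closed loop looks like.

In this paper, we answer these questions for one-block problems in which $\beta-\alpha<\pi$ and $\alpha,\beta$ are multiples of $\pi/q$ for an integer $q$. Whenever (1) is achievable, the non-strict bounds are met by a closed loop satisfying
$$(TS)^q=M,$$
where $S$ and $M$ are invertible matrices, rational in $s$ and $\sqrt{s^2+\omega_c^2}$, with explicit degree bounds. The search over controllers of all orders thereby becomes a finite problem in real algebra. The same holds for any finite number of bands.

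The reason is a symmetry. A phase bound is invariant under congruence, and a gain bound is invariant under two-sided unitary multiplication. These are two real forms of the same complex action $X\mapsto AXB$. As a result, the products $TW$ and $WT$ of an extremal closed loop and its Lagrange multiplier can be reflected across bands of both kinds.

Work following [1] has developed mixed gain-phase analysis [4], [5] and its use in power systems [6]. For synthesis there are sufficient LMI conditions [7], [8], approximations of increasing order [9], and optimization over fixed controller structures [10]. To our knowledge, no finite exact solution was known for MIMO sectors of opening less than $\pi$, even without a gain band.

Several ingredients are classical. Duality and flatness conditions for optimization over analytic functions appear in [14], [15]. The rationality of the product of a scalar extremal function and its dual kernel goes back to Macintyre and Rogosinski [13]. Commutative symmetries give formulas for complex geodesics in [16], [17], and commutative matrix jump problems are solved on Riemann surfaces in [18]. The new step is the noncommutative conservation law of Theorem 1, which turns the synthesis problem into such a jump problem.

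Section II formulates the problem. Section III proves the conservation law, and Section IV derives the closed form. Section V draws the consequences for synthesis.

## II. Preliminary

### A. Notation and Phases of Matrices

Write $\operatorname{He}X=(X+X^*)/2$ and $\|X\|=\bar\sigma(X)$, and let $\|X\|_1$ be the trace norm. For $\alpha<\beta<\alpha+\pi$, let $\mathcal P(\alpha,\beta)$ consist of the $n\times n$ matrices whose numerical range lies in the closed sector $\{te^{j\phi}:t\ge0,\ \alpha\le\phi\le\beta\}$. Its interior consists of the sectorial matrices with all phases in $(\alpha,\beta)$. Every matrix can be written uniquely as
$$X=e^{j\alpha}X_-+e^{j\beta}X_+\tag{2}$$
with $X_\pm$ Hermitian, and $X\in\mathcal P(\alpha,\beta)$ if and only if $X_\pm\ge0$.

We use the variable $z=(1-s)/(1+s)$. The right half-plane becomes the unit disk $\mathbb D$, and the extended imaginary axis becomes the circle $\mathbb T$. Integrals on $\mathbb T$ use normalized arc length, and $H^p$ is the Hardy class. Put $F^\#(z)=F(1/\bar z)^*$. A Laurent polynomial $\sum_{|i|\le k}F_iz^i$ has degree at most $k$, and is Hermitian if $F=F^\#$. The letter $c$ denotes positive constants.

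Besides standard Hardy space theory [19], we use two facts.

* **Reflection** [19]. Suppose two functions are holomorphic on opposite sides of an arc, their moduli have harmonic majorants there, and their boundary values agree almost everywhere (a.e.). Then they continue each other analytically.
* **Mean value inequality** [20]. If $u\ge0$ is subharmonic on a disk $B$ and $p>0$, then $u^p\le c\int_Bu^p\,dA$ on the concentric disk of half the radius, with $c$ independent of $u$.

### B. The Synthesis Problem

A *band specification* divides $\mathbb T$ into $r$ closed arcs with disjoint interiors, called bands. Each is of one of two types.

* On a *gain band*, $\mathcal K(\zeta)=\{X:\|X\|\le\Gamma(\zeta)\}$, where $\Gamma>0$.
* On a *phase band*, $\mathcal K(\zeta)=\mathcal P(\alpha(\zeta),\beta(\zeta))$, where $\alpha<0<\beta$ and $\beta-\alpha<\pi$.

The bounds are continuous on each band. Let $\Omega_g$ and $\Omega_p$ be the unions of the gain and phase bands, and let $2m$ be the number of points of $\Omega_g\cap\Omega_p$.

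Let $\mathcal O$ be the set of continuous matrix functions on $\mathbb T$ that lie in the interior of $\mathcal K$ on every closed band. It is open and convex. A function is *strict* if it is holomorphic in $\mathbb D$, continuous on $\overline{\mathbb D}$, and has boundary function in $\mathcal O$. It is *admissible* if it is a locally uniform limit in $\mathbb D$ of strict functions.

For synthesis, we take the specification to be symmetric under complex conjugation. Property (1) is the case $r=3$, $m=1$. There, for $\alpha,\beta\in(-\pi,\pi)$, the condition $\alpha<0<\beta$ is necessary because the DC gain is a real matrix.

The Youla parameterization [23] writes the closed loops as
$$T=T_1+T_2QT_3.\tag{3}$$
Our **one-block assumption** is that $T_1,T_2,T_3\in\mathcal{RH}_\infty^{n\times n}$ and that $\det T_2\det T_3$ has no zero on $\mathbb T$. It holds, for example, for $T=C(I+PC)^{-1}$ when $P$ is square, strictly proper and has no imaginary-axis pole.

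We call a holomorphic $T$ a *closed loop* if (3) holds with $Q$ holomorphic in $\mathbb D$. The problem is *solvable* if some $Q\in\mathcal{RH}_\infty$ makes $T$ strict. Any strict closed loop implies solvability: average $Q(z)$ with $\overline{Q(\bar z)}$, and approximate uniformly by real polynomials.

Let $b$ be the real Blaschke product formed from the zeros of $\det T_2\det T_3$ in $\mathbb D$, and let $N$ be its degree. Take $b=z$ if there are none. Write $T\equiv T_0\pmod b$ if $(T-T_0)/b$ is holomorphic. If $T_0$ is a closed loop, then so is every such $T$.

### C. Admissible Functions

Admissible functions may be unbounded on phase bands. The next lemma controls their growth. Put $\bar\Gamma=\max\Gamma$ (zero if $\Omega_g=\emptyset$), $\epsilon_0=1/(2\bar\Gamma+1)$ and $p=1/(3n)$.

**Lemma 1.** *Let $T$ be admissible.*

(a) *$\|(I+\epsilon T)^{-1}\|\le c$ in $\mathbb D$ for $0\le\epsilon\le\epsilon_0$, where $c$ depends only on the specification.*

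(b) *$T\in H^p$. A family of admissible functions is locally bounded if it is bounded at one point, or if $\Omega_g\ne\emptyset$.*

(c) *$T(\zeta)\in\mathcal K(\zeta)$ a.e.*

(d) *$\|T\|$ has a harmonic majorant near each interior point of a gain band, or of a phase band with constant bounds.*

*Proof.* (a) For strict $T$, the numerical range of $I+\epsilon T(\zeta)$ stays a fixed distance from zero. By homotopy in $\epsilon$, the determinant has winding number zero, so it has no zero in $\mathbb D$. The maximum principle gives the bound, which passes to limits.

(b) By (a), the eigenvalues of $I+\epsilon_0T$ avoid $(-\infty,0]$. Hence $F=\exp(p\operatorname{tr}\log(I+\epsilon_0T))$ satisfies $|\arg F|\le\pi/3$. By (a) and Cramer's rule,
$$\|T\|^p\le c|F|\le2c\operatorname{Re}F.$$
Thus $T\in H^p$, and Harnack's inequality handles families bounded at one point. For strict $T$, the function $\operatorname{Re}(1/F)$ is positive on $\mathbb T$ and at least $1/4$ on $\Omega_g$. So $|F(0)|$ is uniformly bounded if $\Omega_g\ne\emptyset$.

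(c) In terms of $U=(I+\epsilon_0T)^{-1}$, the gain and phase constraints are respectively
$$(1-\epsilon_0^2\Gamma^2)U^*U+I\le2\operatorname{He}U,\qquad \cos\phi\;U^*U\le\operatorname{He}(e^{j\phi}U^*),$$
where $\phi\in\{\pi/2-\beta,\,-\pi/2-\alpha\}$. They are closed and convex, since $\cos\phi>0$. If strict functions $T^{(k)}$ tend to $T$, the corresponding $U^{(k)}$ are uniformly bounded and converge weakly in $H^2$. Mazur's lemma gives the claim.

(d) Take a small disk $B$ about the point. On a gain band let $u_k=\max(0,\|T^{(k)}\|-\bar\Gamma)$. On a phase band let $u_k=\max(0,-\operatorname{Re}e^{j\phi}x^*T^{(k)}x)$, where $\|x\|=1$ and $\phi$ is as above. Extended by zero outside $\mathbb D$, these functions are subharmonic on $B$. By (b) they are bounded in $L^p(B)$, so they are uniformly bounded on a smaller disk.

In the gain case, $T$ is therefore locally bounded. In the phase case, $x^*Tx+c$ lies locally in the sector. Its modulus is then at most a constant times $\operatorname{Re}[e^{-j(\alpha+\beta)/2}(x^*Tx+c)]$. Polarization finishes the proof. ∎

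For admissible $T$, define
$$T_\epsilon=T(I+\epsilon T)^{-1}.\tag{4}$$
By (a), $\epsilon\|T_\epsilon\|\le c$. Also $T_\epsilon-T=O(\epsilon)$, uniformly on $\Omega_g$ and on compact subsets of $\mathbb D$. Finally, $T_\epsilon$ meets the phase constraints a.e., because $x=(I+\epsilon T)y$ gives $x^*T_\epsilon x=y^*Ty+\epsilon\|Ty\|^2$.

## III. A Conservation Law for Mixed Gain/Phase Bounds

In this section, we first examine complementary slackness for matrices. We then apply it to an extremal problem for systems.

### A. Complementarity for Matrices

**Lemma 2.**

(a) *Let $W$ be invertible, $\|X\|\le\gamma$ and $\operatorname{Re}\operatorname{tr}WX=\gamma\|W\|_1$. Then $X^*X=\gamma^2I$, $XW>0$ and $WX>0$.*

(b) *Suppose $\operatorname{Re}\operatorname{tr}WX'\le0$ for all $X'\in\mathcal P(\alpha,\beta)$. Let $X\in\mathcal P(\alpha,\beta)$ and $\delta=-\operatorname{Re}\operatorname{tr}WX$. Then*
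$$\|XW+(WX)^*\|\le c\,(\|X\|\,\|W\|\,\delta)^{1/2},$$
*where $c$ depends continuously on $\beta-\alpha$.*

(c) *If, in (b), $\delta=0$ and $X,W$ are invertible, then there are an invertible $V$ and positive diagonal matrices $\Lambda_\pm$ such that*
$$X=V\operatorname{diag}(e^{j\beta}I_k,e^{j\alpha}I_{n-k})V^*,\qquad jXW=V\operatorname{diag}(\Lambda_+,-\Lambda_-)V^{-1}.$$

*Proof.* (a) Write the polar decomposition $W=U|W|$. In an eigenbasis of $|W|$, the contraction $XU/\gamma$ has all diagonal entries equal to one. Hence $X=\gamma U^*$.

(b) Use (2), and write $W=je^{-j\alpha}Y_--je^{-j\beta}Y_+$ with $Y_\pm$ Hermitian. Direct multiplication gives
$$\delta=\sin(\beta-\alpha)\operatorname{tr}(X_-Y_++X_+Y_-),$$
$$XW+(WX)^*=-2\sin(\beta-\alpha)(X_-Y_++X_+Y_-).$$
The hypothesis on $W$ means $Y_\pm\ge0$. Now use $\|AB\|^2\le\|A\|\|B\|\operatorname{tr}AB$ for $A,B\ge0$.

(c) Here $X_-Y_+=X_+Y_-=0$, so the ranks of the four matrices sum to at most $2n$. Invertibility gives $X_++X_->0$ and $Y_++Y_->0$. Thus $\operatorname{rank}X_++\operatorname{rank}X_-=n$. Write $X_\pm=V_\pm V_\pm^*$ with $V=[V_+\ V_-]$ invertible. After unitary changes of the columns of $V_\pm$, we have $V^*Y_+V=\operatorname{diag}(\Lambda_+,0)$ and $V^*Y_-V=\operatorname{diag}(0,\Lambda_-)$. Finally, $jXW=X_+Y_+-X_-Y_-$. ∎

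### B. Extremal Closed Loops

We need a scalar function that distinguishes the two types of band. Suppose $m\ge1$. For the $i$th component of $\Omega_p$, choose a Möbius map $\mu_i$ from $\mathbb D$ onto the upper half-plane that takes this arc to $[-\infty,0]$. Let $e_i$ be its pole, and set
$$\eta(z)=\prod_{i=1}^m\sqrt{\mu_i(z)}\,(2-\bar e_iz-e_i/z).$$
If $m=0$, set $\eta=1$ when $\Omega_p=\emptyset$, and $\eta=j$ when $\Omega_g=\emptyset$.

Then $z^m\eta\in H^\infty$, and $\eta^2$ is a Laurent polynomial of degree at most $2m$. Away from band edges, $\eta>0$ on $\Omega_g$ and $\eta/j>0$ on $\Omega_p$. Put $d=N+m$.

**Theorem 1 (Conservation Law).** *Consider any band specification, a strict function $T_0$, and a Blaschke product $b$ of degree $N\ge1$. There are an admissible $T\equiv T_0\pmod b$ and Hermitian Laurent polynomial matrices $\Pi_0,\Pi_1$, of degrees at most $N$ and $d$, such that $R_\pm=\Pi_1\pm\eta\Pi_0$ satisfy*
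$$R_+T=TR_-.\tag{5}$$
*Moreover:*

i) *$\Delta=\det R_+$ is a nonzero Hermitian Laurent polynomial of degree at most $nd$, and $z^{nd}\Delta T^{-1}\in H^1$;*

ii) *$T^*T=\Gamma^2I$ a.e. on $\Omega_g$;*

iii) *at almost every point of $\Omega_p$, for some invertible $V$ and positive diagonal $\Lambda_\pm$,*
$$T=V\operatorname{diag}(e^{j\beta}I_k,e^{j\alpha}I_{n-k})V^*,\qquad R_+=V\operatorname{diag}(\Lambda_+,-\Lambda_-)V^{-1}.$$

*If the specification, $T_0$ and $b$ are conjugate symmetric, then $T$ can be chosen so too.*

*Proof.* **Step 1: an extremal function.** Let
$$v=\sup\{\operatorname{Re}\operatorname{tr}Z(0):\ T_0+bZ\text{ is strict}\},$$
where $Z$ ranges over the matrix disk algebra. Openness gives $v>0$. All competitors agree at a zero of $b$, so they form a normal family by Lemma 1(b). Hence $v<\infty$, and a maximizing sequence has an admissible limit $T=T_0+bZ$ with $\operatorname{Re}\operatorname{tr}Z(0)=v$. For symmetric data, replace $T(z)$ by its average with $\overline{T(\bar z)}$.

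**Step 2: a multiplier.** In $C(\mathbb T)^{n\times n}$, the affine set $\{T_0+bZ:\operatorname{Re}\operatorname{tr}Z(0)=v\}$ misses $\mathcal O$. Separate the two sets by a real linear functional $L$, which must be constant on the affine set. Since $T_0\in\mathcal O$, we may normalize so that
$$L(bZ)=\operatorname{Re}\operatorname{tr}Z(0),\qquad \sup_{\mathcal O}L\le L(T_0)+v.$$
By the Riesz representation theorem and the F. and M. Riesz theorem,
$$L(X)=\operatorname{Re}\int\operatorname{tr}WX,\qquad bW\in H^1,\qquad (bW)(0)=I.$$
In particular, $W$ is invertible a.e.

Every bounded measurable selection of $\mathcal K$ is a bounded a.e. limit of elements of $\mathcal O$. To see this, approximate $X/\Gamma$, or the matrices $X_\pm$ in (2), by continuous contractions or positive semidefinite functions vanishing at the band edges. Then take a convex combination with a small positive multiple of $I$. It follows that $W$ satisfies the hypothesis of Lemma 2(b) a.e. on $\Omega_p$, and that
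$$\int_{\Omega_g}\Gamma\|W\|_1\le L(T_0)+v.\tag{6}$$

**Step 3: slackness.** The product $TW$ is not known to be integrable, so we use (4). On $H^\infty$, the functional $L$ depends only on finitely many Taylor coefficients at the zeros of $zb$. Therefore $L(T_\epsilon)=L(T_0)+v+O(\epsilon)$. With $\delta_\epsilon=-\operatorname{Re}\operatorname{tr}WT_\epsilon$, inequality (6) gives
$$\int_{\Omega_g}(\Gamma\|W\|_1-\operatorname{Re}\operatorname{tr}WT)+\int_{\Omega_p}\delta_\epsilon\le c\epsilon.$$
Both integrands are nonnegative, so the first vanishes a.e. Lemma 2(a) gives ii). It also shows that $T_\epsilon W$ and $WT_\epsilon$ converge in $L^1(\Omega_g)$ to Hermitian functions.

On $\Omega_p$, Fatou's lemma gives $\operatorname{Re}\operatorname{tr}WT=0$ a.e. Lemma 2(b) and the Cauchy–Schwarz inequality give
$$\int_{\Omega_p}\|T_\epsilon W+(WT_\epsilon)^*\|\le c\Big(\int_{\Omega_p}\epsilon\|T_\epsilon\|\,\|W\|\Big)^{1/2}\longrightarrow0.\tag{7}$$
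The limit follows by dominated convergence, since $\epsilon\|T_\epsilon\|$ is bounded and tends to zero a.e.

**Step 4: reflection.** Let $a(z)=\prod(1-\bar z_iz)$, where the $z_i$ are the zeros of $b$. Then $\widehat W=aa^\#W$ lies in $z^{-N}H^1$, and $aa^\#>0$ on $\mathbb T$. Consider
$$\tfrac12(T_\epsilon\widehat W-\widehat WT_\epsilon)\in z^{-N}H^1,\qquad \tfrac12\eta\,(T_\epsilon\widehat W+\widehat WT_\epsilon)\in z^{-d}H^1.$$
By Step 3 and the choice of $\eta$, the skew-Hermitian parts of both functions tend to zero in $L^1(\mathbb T)$.

Both functions also converge locally uniformly in $\mathbb D\setminus\{0\}$. So their Fourier coefficients converge to the Laurent coefficients $F_i$ of their limits, and $F_i=F_{-i}^*$. The coefficients vanish below $-N$ and $-d$, respectively, and hence also above $N$ and $d$. Call the limits $\Pi_0$ and $\Pi_1$. Then
$$R_+=\eta T\widehat W,\qquad R_-=\eta\widehat WT,$$
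which proves (5).

If $\Omega_g\ne\emptyset$, then $\det T\not\equiv0$ by ii). If $\Omega_g=\emptyset$, then $(1-t)I+tT_0$ is invertible on $\mathbb T$ for $0\le t\le1$. So $T_0$ is invertible throughout $\mathbb D$, and $T$ is invertible at a zero of $b$. In either case $T$ is invertible a.e., and Lemma 2(c) gives iii).

Finally, $\det R_+=\det R_-$. Thus $\Delta$ is the part of $\det(\Pi_1+\eta\Pi_0)$ that is even in $\eta$, a Laurent polynomial of degree at most $nd$. It is real and nonzero a.e. on $\mathbb T$. The identity $\Delta T^{-1}=\eta\widehat W\operatorname{adj}R_+$ completes i). ∎

Part iii) is a switching law. The eigenvectors of $R_+$ give a sectorial decomposition of $T$, and the sign of each eigenvalue selects the upper or lower phase limit. Within the phase bands, the number of phases at each limit can change only at the zeros of $\Delta$. There are at most $2n(N+m)$ of these, however the bounds vary with frequency.

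## IV. A Closed Form for the Extremal Closed Loop

Let $\mathcal R$ be the compact Riemann surface of $\eta$, and denote the continued function by $w$. For $m\ge1$, it is a double cover of the $z$-sphere branched at $\Omega_g\cap\Omega_p$. For $m=0$, it is the sphere and $w$ is constant. For specification (1), its function field is $\mathbb C(s,\sqrt{s^2+\omega_c^2})$.

Let $\mathcal L_k$ be the space of meromorphic functions on $\mathcal R$ whose only poles lie over $z=0,\infty$ and have order at most $k$. Each satisfies a monic quadratic equation whose coefficients are Laurent polynomials of degree at most $2k$. A function $\tau$ is *algebraic of degree at most $k$* if $f(z,\tau(z))=0$ for a nonzero polynomial $f$ of total degree at most $k$.

**Theorem 2 (Matrix Root Formula).** *Suppose that the phase bounds are constant on each band, and that any two of them differ by a multiple of $\pi/q$. Suppose also that $\Gamma=|g|$ on $\Omega_g$, where $g$ is rational of degree $\nu$ with no zero or pole on $\mathbb T$. Put*
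$$D=6n^2(N+r)+\nu.$$
*Then the function $T$ of Theorem 1 satisfies*
$$(TS)^q=M,\qquad S\in\mathcal L_D^{n\times n},\quad M\in\mathcal L_{qD}^{n\times n},\quad \det S\not\equiv0.\tag{8}$$
*Every entry of $T$ is algebraic, of degree bounded by a computable function of $(n,N,r,\nu,q)$.*

*Proof.* Multiplication of $T$ by a unimodular constant preserves (5), i), ii) and Lemma 1(b),(d), and shifts the phases in iii). We may therefore assume that these phases are multiples of $\pi/q$.

Write $\rho=gg^\#=\rho_1/\rho_0$, where $\rho_0,\rho_1$ are Laurent polynomials of degree at most $\nu$, positive on $\mathbb T$. Take $g=1$ if $\Omega_g=\emptyset$. Let $\mathcal E\subset\mathbb T$ consist of the band edges and the zeros of $\Delta$.

**Step 1: continuation across the circle.** At a point of $\Omega_p\setminus\mathcal E$, the spectrum of $R_+$ is real and nonzero, by iii) and continuity. The Riesz projections $E_+,E_-$ for its positive and negative parts are holomorphic nearby. Part iii) gives
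$$T=\Phi T^*,\qquad \Phi=e^{2j\beta}E_++e^{2j\alpha}E_-,\qquad \Phi^q=I.\tag{9}$$
On $\Omega_g$ we have $T=\rho(T^{-1})^*$.

By Lemma 1(d) and i), both $\|T\|$ and $\|T^{-1}\|$ have local harmonic majorants away from $\mathcal E$. Reflection therefore continues $T$ holomorphically across $\mathbb T\setminus\mathcal E$. The continuation is invertible there, because a pole of $T^{-1}$ would contradict its local integrability.

**Step 2: extension to $\mathcal R$.** Removing the points over $\mathbb T$ divides $\mathcal R$ into four pieces, of which only two occur if $m=0$. Define
$$\widehat T=\begin{cases}T,&|z|<1,\ w=\eta,\\ \rho T^{-1},&|z|<1,\ w=-\eta,\\ \rho(T^\#)^{-1},&|z|>1,\ w=\eta^\#,\\ T^\#,&|z|>1,\ w=-\eta^\#.\end{cases}$$
Let $R=\Pi_1+w\Pi_0$ and $\widetilde R=\Pi_1-w\Pi_0$, whose entries lie in $\mathcal L_d$. Applying inversion and $\#$ to (5) gives $R\widehat T=\widehat T\widetilde R$ on every piece.

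Over a gain arc, the first piece meets the third and the second meets the fourth. By ii), $\widehat T$ has no jump there.

Over a phase arc, the first piece meets the fourth and the second meets the third. By (9), $\widehat T$ jumps by the left factors $\Phi$ and $T^{-1}\Phi^{-1}T$, respectively. At each point, the relevant factor is a polynomial in $R$, and its $q$th power is $I$.

**Step 3: removal of singularities.** Set
$$\chi=\rho_0\Delta\Big(\Delta\prod_{e\text{ a band edge}}(z-e)\Big)^{3n},\qquad D_0=\nu+nd+3n(nd+r).$$
Then $\chi\in\mathcal L_{D_0}$. Since $2m\le r$, we have $D_0+n^2d\le D$.

We claim that if $f$ is holomorphic on $\mathcal R$ outside a finite set, and
$$|f|\le c\,\|\chi\widehat T\|^k(|z|+|z|^{-1})^l\tag{10}$$
for integers $k\ge1$ and $l\ge0$, then $f\in\mathcal L_{kD_0+l}$.

By i) and Step 1, only the points over $\zeta\in\mathcal E$ need attention. Near such a point, $f_0=f/(z-\zeta)^{3nk}$ satisfies
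$$|f_0|^{p/k}\le c\,\|\rho_0\Delta\widehat T\|^p.$$
By Lemma 1(b) and i), the right side has bounded means on circles near $\mathbb T$, on every piece. Its area integral over a disk of radius $t$ is therefore $O(t)$. Apply the sub-mean inequality to $|f_0|^{p/k}$ on the disk of radius $t=|z-\zeta|/2$ about $z$. This gives $|f_0(z)|\le c|z-\zeta|^{-3nk}$. Hence $f$ is bounded near the point, which proves the claim.

**Step 4: the root formula.** Consider the linear equation $S_0R=\widetilde RS_0$ over the function field of $\mathcal R$. By Cramer's rule, its solution space has a basis with entries in $\mathcal L_{n^2d}$. Over the larger field of meromorphic functions on $\mathbb D$, it has the invertible solution $T^{-1}$. The determinant of a general combination of the basis is thus a nonzero polynomial in the coefficients. So some combination $S_0$ with constant coefficients is invertible.

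The matrix $\widehat TS_0$ commutes with $R$, and hence with the jump factors. Therefore $M=(\chi\widehat TS_0)^q$ has no jumps, and is holomorphic outside a finite set. Step 3 gives $M\in\mathcal L_{qD}^{n\times n}$. Taking $S=\chi S_0$ proves (8).

**Step 5: algebraicity.** The matrix $R_+$ is diagonalizable a.e. on $\mathbb T$. So the square-free part of the characteristic polynomial of $R$ annihilates $R$ identically. Outside a finite set, let $\lambda_1,\dots,\lambda_\ell$ be the distinct eigenvalues, and put
$$G_i=\prod_{i'\ne i}(R-\lambda_{i'}I).$$
Fix a matrix position, and let $t_i$ be the entry of $G_i\chi\widehat T$ in that position. Since $G_iR=\lambda_iG_i$, each jump multiplies $t_i$ by a $q$th root of unity.

The $k$th elementary symmetric function of $t_1^q,\dots,t_\ell^q$ is therefore single-valued and has no jumps. By Step 3 it belongs to $\mathcal L_{kqD}$. Thus the $t_i$, like the $\lambda_i$, are algebraic with explicit degree bounds. By Lagrange interpolation, the chosen entry of $T$ equals
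$$\chi^{-1}\sum_i\frac{t_i}{\prod_{i'\ne i}(\lambda_i-\lambda_{i'})}.$$
Resultants give computable degree bounds for sums, products and quotients of algebraic functions, which completes the proof. ∎

Without phase bands we may take $q=1$. The theorem then recovers the classical existence of a rational all-pass solution.

## V. Exact Mixed Gain/Phase Synthesis

### A. Solvability and the Optimal Level

We now return to problem (3). To pass from non-strict bounds to strict ones, we use the Möbius map
$$\psi_\epsilon(X)=(1-\sqrt\epsilon)\,X(I+\epsilon X)^{-1}+\epsilon I.$$
For small $\epsilon>0$, it sends each $\mathcal K(\zeta)$ into its interior, with a margin independent of $\zeta$.

**Theorem 3 (Exact Synthesis).** *Consider a one-block problem whose phase bounds are constant on each band and are rational multiples of $\pi$. Let $\Gamma=\gamma|g|$, where $g$ is real-rational with no zero or pole on $\mathbb T$.*

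(a) *Fix the angles, the number and types of bands, and the dimensions of realizations of $T_1,T_2,T_3,g$. The set of realizations, band edges and levels $\gamma$ for which the problem is solvable is semialgebraic, and a defining formula can be computed. In particular, solvability is decidable for algebraic data.*

*Suppose further that $\Omega_g\ne\emptyset$ and that the problem is solvable at some level. Let $\gamma^\star$ be the infimum of such levels.*

(b) *Some conjugate symmetric closed loop with algebraic entries meets the non-strict bounds at level $\gamma^\star$ a.e. For algebraic data, $\gamma^\star$ is an algebraic number that can be computed exactly.*

(c) *For fixed data, level $\gamma^\star+\epsilon$ is achieved by a $Q\in\mathcal{RH}_\infty$ of McMillan degree $O(\log^2(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* (a) Let $T_0$ be a strict closed loop. For small $\epsilon$, the function $T_0'=\psi_\epsilon^{-1}(T_0)$ is also strict. Theorems 1 and 2 give an admissible algebraic $T'\equiv T_0'\pmod b$. By the resolvent identity, $\psi_\epsilon(T')\equiv T_0\pmod b$.

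The function $\psi_\epsilon(T')$ is bounded and algebraic, so its Puiseux expansions show that it is continuous on $\overline{\mathbb D}$. It is therefore strict. We conclude that the problem is solvable if and only if it has a strict closed loop whose entries are algebraic of degree at most a computable number $D'$.

This condition can be written in the first-order theory of the reals. Regard the coefficients of a polynomial $f(z,y)$ of degree at most $D'$ as variables. Compute a cylindrical algebraic decomposition [21] adapted to $f(z,y)=0$ and $|z|\le1$, in real coordinates ordered as $(f,z,y)$.

Suppose $f\ne0$ has no factor depending on $z$ alone. Over each cell of the induced decomposition of $\overline{\mathbb D}$, its zeros form finitely many disjoint continuous graphs. A continuous root follows one of them, since the cell is connected. So the graph of each entry is the slice, at some $f$, of one of finitely many unions of cells.

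For each choice of these unions, the following assertions are first-order:

* the slices are graphs of functions continuous on $\overline{\mathbb D}$ and complex differentiable in $\mathbb D$;
* the matrix $T$ they form lies in $\mathcal O$;
* $T_2^{-1}(T-T_1)T_3^{-1}$ is bounded where it is defined.

The standing assumptions on the data are also first-order. Quantifier elimination [21] proves (a).

(b) For algebraic data, (a) describes the set of solvable levels by polynomial inequalities with algebraic coefficients. This determines $\gamma^\star$.

For attainment, take levels decreasing to $\gamma^\star$, and the symmetric algebraic closed loops supplied by Theorems 1 and 2. By Lemma 1(b), a subsequence converges locally uniformly to a closed loop $T_\star$. This limit is admissible at every level above $\gamma^\star$, so Lemma 1(c) gives the bounds. Normalize the annihilating polynomials to have coefficient norm one. A further subsequence shows that $T_\star$ is algebraic with the same degree bound.

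(c) Fix a real-rational strict closed loop $T^\circ$ at some level, and take $\epsilon_0$ for that level. The function $U=(I+\epsilon_0T_\star)^{-1}$ is bounded and algebraic. It continues to a slightly larger disk, slit radially outward from finitely many points $\zeta_i\in\mathbb T$. Cauchy's formula gives
$$U(z)=U_0(z)+\sum_i\int_0^\delta\frac{J_i(t)\,dt}{(1+t)\zeta_i-z}.$$
Here $U_0$ is holomorphic near $\overline{\mathbb D}$, and the Puiseux expansions give $J_i(t)=O(t^a)$ for some $a>0$.

Discard $t<2^{-k}\delta$ and divide the rest into $k$ dyadic intervals. On each interval, expand the kernel about the midpoint and keep $k$ terms. The series has ratio at most $1/3$ on $\overline{\mathbb D}$. Also keep $k$ Taylor terms of $U_0$. The result is a stable rational function of degree $O(k^2)$ with uniform error $O(e^{-ck})$. Choose $k=O(\log(1/\epsilon))$ so that this error is at most $\epsilon^3$.

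With $t=\epsilon/\epsilon_0$, we have
$$(T_\star)_\epsilon=\epsilon_0^{-1}(I-U)\big(tI+(1-t)U\big)^{-1},$$
and the inverse is $O(1/\epsilon)$ by Lemma 1(a). Substituting the approximation of $U$ gives a stable rational function within $O(\epsilon)$ of $(T_\star)_\epsilon$.

A polynomial correction of degree less than $N$ and size $O(\epsilon)$ makes this function congruent to $T_\star$ modulo $b$. After averaging with its conjugate, we have a real-rational closed loop within $O(\epsilon)$ of the constraints at level $\gamma^\star$. A convex combination giving $T^\circ$ the weight $c\epsilon$, with $c$ large, is strict at level $\gamma^\star+O(\epsilon)$. Its degree, and that of its parameter $Q$, is $O(k^2)$. Rescaling $\epsilon$ finishes the proof. ∎

The assumption on the angles cannot be dropped, as the next example shows.

**Example 1.** In (1), let $n=1$, $\omega_c=1$ and $\alpha=-\beta$, with $0<\beta<\pi/2$. Impose the single condition $T(\sigma)=1$ at a point $s=\sigma>0$. Define
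$$H(s)=\Big(\frac{1+\sqrt{1+s^2}}{s}\Big)^{2\beta/\pi},\qquad \xi(s)=\frac{s}{\sqrt{1+s^2}}.$$
For $0<\omega<1$, the phase of $H$ is $-\beta$ and $\xi/j>0$. For $\omega>1$, we have $|H|=1$ and $\xi>0$. Hence every strict $T$ satisfies $\operatorname{Re}(\xi T/H)\le\gamma\operatorname{Re}\xi$ a.e. on the axis.

Both functions belong to $H^1$ in the disk variable, so Poisson's formula gives $\gamma\ge1/H(\sigma)$. Rescalings of $\psi_\epsilon(H)$ approach this bound. Thus
$$\gamma^\star=\Big(\frac{\sigma}{1+\sqrt{1+\sigma^2}}\Big)^{2\beta/\pi}.$$
This is semialgebraic in $\sigma$ only if $\beta/\pi$ is rational. For $\sigma=4/3$ it equals $2^{-2\beta/\pi}$. By the Gelfond–Schneider theorem, this number is transcendental whenever $\beta/\pi$ is an algebraic irrational.

### B. Application: Small Vase Synthesis

With constant weights, the small vase theorem [1, Theorem 3] expresses robust stability against vase-shaped uncertainty by the half-disk condition
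$$\bar\sigma(T(j\omega))<\gamma\quad\text{and}\quad\operatorname{He}T(j\omega)>0,\qquad\omega\in[0,\infty].\tag{11}$$
Here gain and phase are constrained at the same frequencies.

**Theorem 4 (Half-Disk Synthesis).** *Suppose a one-block problem is solvable with specification (11). Then the non-strict bounds are met by a closed loop with algebraic entries, possibly with complex coefficients, that satisfies the Riccati equation*
$$(\gamma I+jT)\,S\,(\gamma I+jT)=(\gamma I-jT)\,S'\,(\gamma I-jT)$$
*for some invertible rational matrices $S,S'$. For one-block problems with algebraic data, solvability of (11) is decidable, and the infimal $\gamma$, when finite, is algebraic.*

*Proof.* Put $Y=(\gamma I+jT)(\gamma I-jT)^{-1}$. Then
$$(\gamma I-jT)^*\,Y\,(\gamma I-jT)=\gamma^2I-T^*T+2j\gamma\operatorname{He}T.$$
So $T$ satisfies (11) on the whole axis exactly when $e^{-j\pi/4}Y$ is strict for one phase band with bounds $\pm\pi/4$. The inverse map $T=-j\gamma(Y-I)(Y+I)^{-1}$ is defined whenever $\operatorname{He}Y\ge0$. Both maps preserve congruence modulo $b$ and have computable effects on algebraic degree.

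Apply Theorems 1 and 2 with $m=0$, $r=1$ and $q=2$. Equation (8) becomes $YSY=S'$ with $S,S'$ rational and invertible, which is the stated Riccati equation. The strict algebraic function constructed in the proof of Theorem 3(a) also transforms back. The same quantifier elimination then proves the remaining claims. ∎

### C. A Pick Test for Low-Frequency Passivity

The case $-\alpha=\beta=\pi/2$ of (1) was excluded above. It is simpler, and admits an explicit test. Let
$$\kappa(s)=\frac{\omega_c}{s+\sqrt{s^2+\omega_c^2}}.$$

**Proposition 1.** *Let $(s_i,u_i,v_i)$ be a finite, conjugate symmetric set of data, with distinct $s_i$ in the open right half-plane and $u_i\ne0$. Put $x_i=\gamma u_i+\kappa(s_i)v_i$ and $y_i=v_i-\gamma\kappa(s_i)u_i$. There is a $T\in\mathcal{RH}_\infty^{n\times n}$ with $T(s_i)u_i=v_i$ that satisfies (1) for $-\alpha=\beta=\pi/2$ if and only if*
$$\left[\frac{x_i^*x_k-y_i^*y_k}{\bar s_i+s_k}\right]_{i,k}>0.\tag{12}$$

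*Proof.* For $|\omega|<\omega_c$ we have $|\kappa|=1$ and $\operatorname{Re}\kappa>0$. For $|\omega|>\omega_c$ we have $|\kappa|<1$ and $\operatorname{Re}\kappa=0$. With $A=\gamma I+\kappa T$ and $B=T-\gamma\kappa I$,
$$A^*A-B^*B=(1-|\kappa|^2)(\gamma^2I-T^*T)+4\gamma\operatorname{Re}\kappa\,\operatorname{He}T.\tag{13}$$

Suppose $T$ is a solution. Then $\gamma I+t\kappa T$ is invertible on the axis for $0\le t\le1$, so $A$ is invertible in the half-plane. By (13), $F=BA^{-1}$ is a holomorphic contraction, strict a.e. on the axis. It satisfies $F(s_i)x_i=y_i$. For $f=\sum c_ix_i/(s-s_i)$, the quadratic form of (12) is at least $\|f\|_2^2-\|Ff\|_2^2$, with norms taken against $d\omega/2\pi$. This proves (12).

Conversely, the conditions $\psi_\epsilon(T')(s_i)u_i=v_i$ are tangential conditions on $T'$ whose data tend to $(u_i,v_i)$. For small $\epsilon$, these data still satisfy (12). The tangential Pick theorem [22] gives a corresponding interpolant $F$ that is rational and stable, with $\|F\|_\infty<1$.

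Set $T'=\gamma(I-\kappa F)^{-1}(F+\kappa I)$. It is continuous on the closed half-plane and meets the non-strict bounds by (13). Hence $\psi_\epsilon(T')$ meets the strict bounds and the interpolation conditions. Conjugate averaging, rational approximation and a small interpolation correction give a real-rational solution. ∎

The decision procedure of Theorem 3 is exact, but we make no claim that it is efficient. The results do not cover four-block problems, interpolation on the imaginary axis, or a gain bound and a narrow sector imposed on the same band. In the last case the congruence symmetry behind Theorem 1 is lost.
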